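# Temporal Discounting as Feature Selection: a Sharp Recovery Threshold for Optimal Learning in Diagonal Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Vastola, Gershman and Rajan call a learning trajectory optimal if it minimizes the discounted integral of a movement cost plus the loss. We ask how the discount rate $\gamma$ affects what is learned by a two-layer network with squared loss that starts from zero weights. We show that optimality is certified by lasso-type conditions on a space of paths, with threshold $\tau=\gamma^2/4$ in natural units. A wide enough linear network with whitened inputs learns exactly the singular values above $\tau$, without shrinking them. Under an irrepresentable condition, with signal far enough above $\tau$ and noise far enough below it, a diagonal linear network never moves an irrelevant weight and converges to the oracle least-squares estimator, with no early stopping.

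Our main result is a sharp threshold $n=2\alpha_c\,s\log p$ for this behavior under Gaussian designs, for $s\le p^{1-\varepsilon}$ coefficients whose magnitudes lie in a fixed range far enough above $\tau$. The constant $\alpha_c$ is given by one-dimensional learning curves. Suppose the magnitudes are not asymptotically all equal, and that $s=p^{o(1)}$ or the noise is negligible. Then a suitable discount rate succeeds at sample sizes where the lasso misses the true sign pattern for every penalty, and where gradient flow from vanishing initialization picks up an irrelevant feature first.

## 1 Introduction

In an overparameterized model, a learning rule decides both how fast the training loss falls and which function the learner ends up with. The second role matters most for generalization. On noisy sparse regression problems, gradient descent on a two-layer diagonal network can pass near a good estimator and then go on to fit the noise [4–6]. It is usually stopped early or combined with weight decay.

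Vastola, Gershman and Rajan [1] propose deriving learning rules from an optimal control problem, in which the learner plans a whole path through parameter space and discounts the future at rate $\gamma$. For a strictly convex quadratic loss, they show that $\gamma$ interpolates between gradient descent and a faster "ballistic" rule. In the absence of drift, every $\gamma$ leads to the same minimum. Other work on this objective gives conditions under which the optimal learner reaches a global minimum of a nonconvex loss [2].

But with noisy data, a global minimum of the training loss may be the wrong destination. Does an optimal learner overfit? Can its planning horizon prevent this? If so, is discounting just another form of weight decay or early stopping?

Our answers rest on three observations, for two-layer networks with squared loss that start from zero weights. First, the movement cost and the output of a hidden unit both scale quadratically with its weights, so the conditions for optimal planning resemble those of the lasso. Second, a unit pays to grow but pays nothing to stay large, so weak features are rejected while strong ones are fitted in full. Third, features of different sizes are learned at different times, so the errors they leave along the way do not all add up to mislead the learner.

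These observations give the discount rate a statistical meaning, and they separate it from the two standard regularizers. Sec. 3 gives the optimality conditions and solves two models exactly. Sec. 4 gives conditions on a fixed design under which the learner converges to the oracle estimator. Sec. 5 finds the sharp sample size for Gaussian designs and compares it with those of weight decay and early stopping. All proofs are in the appendices.

## 2 Mathematical formulation: optimal learning from zero weights

**The objective.** We use the objective of [1] with a Euclidean metric, no drift, a known training loss, and $\gamma>0$:
$$
J(\theta)=\int_0^\infty\Big(\frac1{2\eta}|\dot\theta|^2+k\,\mathcal L(\theta)\Big)e^{-\gamma t}\,dt,\qquad \theta(0)=0 .
$$
After rescaling time, only the combination
$$
\tau:=\frac{\gamma^2}{4\eta k}
$$
matters, so we set $\eta=k=1$. The convergence rate found in [1] at curvature $\lambda$ is $\sqrt{\tau+\lambda}-\sqrt\tau$. Thus $-\tau$ is the curvature below which that formula stops being real.

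Write $\langle f\rangle=\int_0^\infty f(t)e^{-\gamma t}dt$. A **path** is a locally absolutely continuous function $z$ with $z(0)=0$ and finite energy $E(z)=\frac12\langle|\dot z|^2\rangle$. An **optimal trajectory** is a path that minimizes $J$. One always exists (Appendix A).

**Two-layer networks.** The network has finitely many units, with weights $\theta_j$, and
$$
\mathcal L(\theta)=\tfrac12|r|^2,\qquad r=y-\sum_j\Phi_j(\theta_j).
$$
Here $\Phi_j(\theta_j)$ is the vector of outputs of unit $j$. We assume that $\Phi_j$ is continuous and that $\Phi_j(cz)=c^2\Phi_j(z)$ for $c\ge0$. This covers linear and ReLU units. A unit is **idle** if its weights are zero at all times.

A **product unit** has two scalar weights and $\Phi_j(u_j,v_j)=u_jv_jx_j$ for a fixed vector $x_j$. A **diagonal linear network** consists of product units. Its output is $X\beta$, where $X$ has columns $x_j$ and $\beta_j=u_jv_j$.

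**A norm on learning signals.** Let $\mathcal W$ be the set of scalar paths with $\langle\dot w^2\rangle=1$. Call a continuous function $f$ **tame** if $\sup_T\int_T^{T+1}|f|^2dt<\infty$. For tame scalar $f$, define
$$
\|f\|_\gamma=\sup_{w\in\mathcal W}|\langle fw^2\rangle| .
$$
A constant $c$ has norm $|c|/\tau$. A brief signal can be much larger than $\tau$ and still have norm below one.

## 3 Optimal trajectories satisfy lasso conditions on a space of paths

**When is a unit worth moving?** Given a tame residual $r(t)$, the best return per unit of energy available to unit $j$ is
$$
\Gamma_j[r]=\sup\{\langle r\cdot\Phi_j(z)\rangle:\ z\text{ a path},\ E(z)\le1\}.
$$
For a product unit, $\Gamma_j[r]=\|x_j\cdot r\|_\gamma$. Consider the conditions
$$
\text{(C1)}\quad\Gamma_j[r]\le1,\qquad\qquad\text{(C2)}\quad\langle r\cdot\Phi_j(\theta_j)\rangle=E(\theta_j).
$$

**Theorem 1.** *Let $\theta$ be a path with residual $r$.*

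*(a) If $r$ is tame and every unit satisfies (C1) and (C2), then every path $\theta'$, with residual $r'$, satisfies*
$$
J(\theta')-J(\theta)\ \ge\ \tfrac12\langle|r'-r|^2\rangle+\sum_j\big(1-\Gamma_j[r]\big)E(\theta_j'). \tag{1}
$$
*So $\theta$ is optimal. All optimal trajectories have residual $r$ and keep idle every unit with $\Gamma_j[r]<1$.*

*(b) If $\theta$ is optimal, then $r$ is tame and every unit satisfies (C2). Condition (C1) holds for every product unit, and for every unit that has the same $\Phi_j$ as some idle unit.*

For diagonal networks, the conditions are therefore necessary and sufficient. The lasso with penalty $\tau$ has analogous conditions, with $|x_j\cdot r|/\tau$ in place of $\|x_j\cdot r\|_\gamma$.

**The one-unit learning curve.** Take one product unit with $x=1$ and target $m>0$. It has an optimal trajectory $u=v=w_m(t)\in[0,\sqrt m]$, which solves
$$
\ddot w_m-\gamma\dot w_m=-h_mw_m,\qquad h_m:=m-w_m^2 . \tag{2}
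$$
The residual $h_m$ is unique. If $m\le\tau$, then $h_m\equiv m$ and nothing is learned. If $m>\tau$, then $h_m$ decreases to zero (Appendix D). Theorem 1 lifts this to larger networks.

**Corollary 2.** *(a) Let $\mathcal L=\frac12\|M-W_2W_1\|_F^2$, the loss of a linear network with whitened inputs, and let $M=\sum_im_ie_if_i^T$ be a singular value decomposition. If the width is at least $\#\{i:m_i>\tau\}$, every optimal trajectory has*
$$
W_2W_1(t)=\sum_iw_{m_i}(t)^2e_if_i^T\ \longrightarrow\ \sum_{m_i>\tau}m_ie_if_i^T .
$$
*(b) Consider a bias-free ReLU network of width at least two, with scalar output and orthonormal inputs. Let $y_+$ and $y_-$ be the positive and negative parts of the label vector. Along every optimal trajectory, the output converges to $y_+\mathbf 1\{|y_+|>\tau\}-y_-\mathbf 1\{|y_-|>\tau\}$.*

Weight decay $\frac\tau2|\theta|^2$ keeps the same modes in (a), but shrinks each $m_i$ to $m_i-\tau$.

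## 4 Discounting can replace early stopping

From here on the network is diagonal, with $X\in\mathbb R^{n\times p}$. Fix a set $S$ of $s$ features such that $H=X_S^TX_S$ has smallest eigenvalue $\mu>0$. The **oracle estimator** $\beta^o$ is the least-squares fit supported on $S$, and $r^o=y-X\beta^o$ is its residual. We say that **recovery is clean** if every optimal trajectory keeps all units outside $S$ idle and has $\beta(t)\to\beta^o$.

**Theorem 3.** *Suppose that*
$$
\|H^{-1}X_S^Tx_l\|_1+\frac{|x_l\cdot r^o|}{\tau}<1\qquad\text{for all }l\notin S. \tag{3}
$$
*Then every optimal trajectory keeps all units outside $S$ idle, and $\beta(t)$ converges to the least-squares fit $\beta^\infty$ on some subset of $S$, with*
$$
|\beta^\infty-\beta^o|^2\le(\tau/\mu)^2\,\#\{i\in S:|\beta_i^o|<2\tau/\mu\}. \tag{4}
$$
*If also $\min_{i\in S}|\beta_i^o|>\tau/\mu$, recovery is clean and convergence is exponentially fast.*

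The first term of (3) is the usual irrepresentability coefficient [7], and the second compares the noise with $\tau$. The conclusion holds for all time, even when the network could fit the data exactly. The learner then settles at a saddle point of the training loss, because fitting the noise is never worth its cost.

## 5 Planning can lower the number of samples needed to select features

**A random design.** Let $X$ have independent $\mathcal N(0,1/n)$ entries, and let $y=X\beta^*+\xi$ with independent noise $\xi\sim\mathcal N(0,\sigma^2I/n)$. The vector $\beta^*$ is deterministic, with support $S$ of size $s\ge1$. As $p\to\infty$, assume that
$$
\frac{n}{2s\log p}\to\alpha\in(0,\infty),\qquad\frac{\sigma^2}{s}\to\rho\in[0,\infty),\qquad\frac{\log s}{\log p}\to\kappa\in[0,1).
$$
Assume also that the nonzero magnitudes $|\beta_i^*|$ lie in a fixed interval $[a,b]$ with $a>0$, and that their empirical distribution converges weakly to a law $\nu$ whose support contains $a$. These assumptions hold throughout this section. Define
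$$
\alpha_c(\tau)=\sup_{w\in\mathcal W}\Big\{\int\langle h_mw^2\rangle^2\,d\nu(m)+\rho\,\langle w^2\rangle^2\Big\}. \tag{5}
$$

**Theorem 4.** *Fix $\tau$ with $0<\tau<a-\sqrt{\kappa\rho/\alpha}$.*

*(a) If $\alpha>\alpha_c(\tau)$, then with probability tending to one, recovery is clean and $\beta^o$ has the signs of $\beta^*$.*

*(b) If $\alpha<\alpha_c(\tau)$, then with probability tending to one, every optimal trajectory has $\beta_l\not\equiv0$ for some $l\notin S$. If moreover $\sigma>0$, the probability that some optimal trajectory has $\beta(t)\to\beta^o$ is at most $\frac12+o(1)$.*

**Only coefficients of similar size interfere.** An irrelevant feature correlates by chance with the parts of the signal that have not yet been learned. Its unit must exploit all of them with a single time course $w$. But large coefficients are learned early and small ones late, so no $w$ suits them all.

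To quantify this, let $\chi(\tau)$ be the value of (5) with $\rho=0$. Then
$$
\max\{\chi(\tau),\rho/\tau^2\}\le\alpha_c(\tau)\le\chi(\tau)+\rho/\tau^2. \tag{6}
$$
Let $\Omega(\nu)=\sup_{x>0}\nu([x,2x])$ be the largest fraction of coefficients in one octave.

**Proposition 5.** *There are universal constants $c,C>0$ such that, for $0<\tau<a$,*
$$
c\,\Omega(\nu)\le\chi(\tau)\le\min\{1,C\,\Omega(\nu)\}.
$$
*If $\nu$ is a point mass, $\chi(\tau)=1$. Otherwise $\limsup_{\tau\uparrow a}\chi(\tau)<1$.*

**Weight decay and early stopping pay for every coefficient.** Minimizing the loss with weight decay gives the lasso, $\min_\beta\frac12|y-X\beta|^2+\lambda\|\beta\|_1$. For data in general position, Pesme and Flammarion [5] show that gradient flow from vanishing initialization converges, after a time rescaling, to a piecewise constant process. This process starts at zero, has nonincreasing loss, and satisfies
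$$
\int_0^tX^Tr(t')\,dt'\in\partial\|\beta(t)\|_1 . \tag{7}
$$
It is the inverse scale space flow studied in [4].

**Proposition 6.** *If $\alpha<1+\rho/a^2$, both of the following hold with probability tending to one. No lasso solution, for any $\lambda>0$, has the sign pattern of $\beta^*$. The flow (7) does not reach that sign pattern without first using a feature outside $S$.*

The lasso statement is essentially Wainwright's lower bound [3], made uniform in $\lambda$. Combining (6) with Proposition 5, and letting $\tau\uparrow a$, gives the comparison.

**Corollary 7.** *Suppose $\kappa\rho=0$, and let $\alpha_*=\inf_{0<\tau<a}\alpha_c(\tau)$. For every $\alpha>\alpha_*$, some fixed discount rate gives clean recovery with probability tending to one. Moreover,*
$$
\rho/a^2\le\alpha_*\le\rho/a^2+C\,\Omega(\nu),
$$
*and $\alpha_*<1+\rho/a^2$ whenever $\nu$ is not a point mass.*

No method can reliably recover an unknown support when $\alpha<\rho/a^2$ [13, 14]. The two standard regularizers exceed this bound by at least $1$. The optimal learner exceeds it by at most $C\,\Omega(\nu)$, which is $O(1/\log(b/a))$ for log-uniform magnitudes.

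## 6 Discussion

In the models studied here, the planning horizon decides which features are learned. It acts as a threshold without shrinkage, and it can hold the learner at the oracle estimator indefinitely. Corollary 7 shows that its effect on feature selection differs from those of weight decay and early stopping.

**Connection to physics.** Eq. (2) describes a traveling wave of speed $\gamma$ for a Fisher–KPP equation, and $m=\tau$ corresponds to the classical minimal speed $2\sqrt m$. Exponentially weighted energies are a known tool for such fronts [11], so we do not regard the one-unit threshold as new. Also, $\|f\|_\gamma\le1$ says that the Dirichlet Schrödinger operators $-d^2/dt^2\pm f$ have no spectrum below $-\tau$. In this language, Theorem 4 determines when one of $p-s$ random potentials first creates spectrum below that level.

**Related work.** Huang, Kalise and Kouhkouh [2] derive exponential convergence to global minimizers from an inequality between the value function and the loss. We use this idea in Lemma C.1, where we prove such an inequality on the true support with a constant independent of the dimension. On the full noisy problem, the useful behavior is that the learner does not reach a global minimizer.

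The closest statistical result is that of Osher et al. [4]. Under an irrepresentable condition, the flow (7) visits the oracle estimator. Their guarantee needs a stopping time, and its signal-strength condition contains a factor $2+\log s$. Theorem 3 needs neither. Early-stopped gradient descent is analyzed in [6], and gradient flow for the models of Corollary 2 in [15].

Several ingredients come from elsewhere. Certifying global optimality through an idle unit is a device from static factorization problems [8]. Convexity of kinetic energy in the mass underlies dynamic optimal transport [9] and its use as a sparse regularizer [10]. Solving on the true support and then checking the other features is the witness method of [3]. The constant (5) is analogous to the sparsity-overlap function of the multi-task lasso [12], with time in the role of the tasks.

Purpose-built sequential and multistage estimators can also improve on the lasso or exploit unequal magnitudes [13, 14]. We do not claim an advantage over them. Our contribution is the exact selection threshold of the control objective of [1], which contains no sparsity penalty.

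**Limitations.** The learner knows the whole training loss, and we do not study the cost of computing its plan. Theorem 4 assumes independent Gaussian features and a fixed range of magnitudes above $\tau$. Its threshold is sharp for clean recovery, but for convergence to $\beta^o$ alone we only prove a failure probability of at least $\frac12-o(1)$, and only with noise. The discount rate in Corollary 7 depends on the problem.

Finally, zero initialization is essential for the infinite-time statements. The argument of Appendix E.3 shows that $\beta(t)$ cannot converge to $\beta^o$ if some unit with $x_l\cdot r^o\ne0$ starts with $u_l\ne\pm v_l$.

## Appendix A. Basic properties of the discounted objective

### A.1 Removing the discount factor

For a scalar path $w$, put $\phi=e^{-\gamma t/2}w$ and $\psi=e^{-\gamma t/2}\dot w\in L^2$. Then $\phi$ is the convolution of $\psi$ with $e^{-\gamma t/2}$, so $\phi\in L^2$. Also $\psi=\dot\phi+\frac\gamma2\phi$. Hence $w\mapsto\phi$ is a bijection onto $H_0^1(0,\infty)$, and
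$$
\langle\dot w^2\rangle=\int_0^\infty(\dot\phi^2+\tau\phi^2)\,dt,\qquad\langle fw^2\rangle=\int_0^\infty f\phi^2\,dt .
$$
Applying the Sobolev inequality on unit intervals gives $\langle|f|w^2\rangle\le C_f\langle\dot w^2\rangle$ for tame $f$. Since $|\Phi_j(z)|\le C|z|^2$, all the pairings in Sec. 3 converge absolutely.

For $w\in\mathcal W$ we have
$$
\langle w^2\rangle\le1/\tau,\qquad\langle w^2/t^2\rangle\le4,\qquad|\langle fw^2\rangle|\le C_\tau\|f\|_{L^2}. \tag{8}
$$
The second bound is Hardy's inequality. The third follows from $\|\phi^2\|_{L^2}\le\|\phi\|_\infty\|\phi\|_{L^2}$, and it also holds for vector-valued $f$. Throughout, $L^2$ refers to the undiscounted measure on $(0,\infty)$.

A **bump of length $T$** is a positive multiple of the path with $\phi=\sin(\pi(t-t_0)/T)$ on $[t_0,t_0+T]$ and $\phi=0$ elsewhere. It satisfies
$$
\langle\dot w^2\rangle=(\tau+\pi^2/T^2)\langle w^2\rangle. \tag{9}
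$$
Taking $t_0$ and $T$ large shows that, for tame $f$,
$$
f(t)\to c\quad\Longrightarrow\quad\|f\|_\gamma\ge|c|/\tau. \tag{10}
$$
By (8), equality holds for constants.

### A.2 An energy identity

**Lemma A.1.** *For a continuous loss $\mathcal L\ge0$, an optimal trajectory exists from every initial point. Let $V$ be the optimal cost as a function of the initial point, and let $K=\frac12|\dot\theta|^2$. Along an optimal trajectory, for almost every $t$,*
$$
\mathcal L=K+\gamma V,\qquad\dot V=-2K. \tag{11}
$$
*In particular, $\int_0^\infty K\,dt<\infty$ and $\sup_T\int_T^{T+1}\mathcal L\,dt<\infty$.*

*Proof.* Staying put has finite cost. A minimizing sequence has bounded energy, so a subsequence converges locally uniformly, with weakly convergent derivatives. The limit is optimal by lower semicontinuity and Fatou's lemma.

Tails of optimal trajectories are optimal, so
$$
V(\theta(t))=e^{\gamma t}\int_t^\infty e^{-\gamma t'}(K+\mathcal L)\,dt'.
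$$
For continuous, compactly supported $\zeta$ and small $|\epsilon|$, set $\varphi(t)=t+\epsilon\int_0^t\zeta$. The trajectory $\theta\circ\varphi^{-1}$ has cost $\int e^{-\gamma\varphi}(K/\dot\varphi+\mathcal L\dot\varphi)\,dt$. By Fubini's theorem, the derivative of this cost at $\epsilon=0$ is $\langle\zeta(\mathcal L-K-\gamma V)\rangle$. It must vanish, which gives the first identity.

The second follows from $\dot V=\gamma V-K-\mathcal L$. The final claims hold because $V$ is nonnegative and nonincreasing along the trajectory. ∎

## Appendix B. Deriving the optimality conditions

For a product unit, put $w^\pm=(u\pm v)/2$. Then
$$
uv=(w^+)^2-(w^-)^2,\qquad\tfrac12(\dot u^2+\dot v^2)=(\dot w^+)^2+(\dot w^-)^2 .
$$
This gives $\Gamma_j[r]=\|x_j\cdot r\|_\gamma$. In a diagonal network the loss is polynomial, so optimal trajectories are smooth and solve the Euler–Lagrange equations
$$
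\ddot w_j^\pm-\gamma\dot w_j^\pm=\mp(x_j\cdot r)\,w_j^\pm. \tag{12}
$$

*Proof of Theorem 1.* (a) Expanding the squared loss gives
$$
\begin{aligned}
J(\theta')-J(\theta)=\tfrac12\langle|r'-r|^2\rangle&+\sum_j\big[E(\theta_j')-\langle r\cdot\Phi_j(\theta_j')\rangle\big]\\
&-\sum_j\big[E(\theta_j)-\langle r\cdot\Phi_j(\theta_j)\rangle\big].
\end{aligned}
$$
The last sum vanishes by (C2). By homogeneity, $\langle r\cdot\Phi_j(\theta_j')\rangle\le\Gamma_j[r]E(\theta_j')$. This proves (1).

(b) The residual is tame by Lemma A.1. Let $\zeta_T$ equal $1$ on $[0,T]$, vanish after $T+1$, and be linear in between. Varying $\theta_j$ to $(1+\epsilon\zeta_T)\theta_j$ gives
$$
\big\langle\zeta_T|\dot\theta_j|^2+\dot\zeta_T\,\theta_j\cdot\dot\theta_j-2\zeta_T\,r\cdot\Phi_j(\theta_j)\big\rangle=0.
$$
As $T\to\infty$, dominated convergence gives (C2).

For any path $z$, the energy and the pairing $\langle r\cdot\Phi_j(\cdot)\rangle$ of $\zeta_Tz$ converge to those of $z$. So it suffices to test (C1) on compactly supported paths. Giving an idle unit the path $\sqrt\epsilon\,z$ changes $J$ by
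$$
\epsilon\big[E(z)-\langle r\cdot\Phi_j(z)\rangle\big]+O(\epsilon^2).
$$
The bracket must be nonnegative, which is (C1).

For a product unit, replace $w_j^\pm$ by $\sqrt{(w_j^\pm)^2+\epsilon w^2}$, for one choice of sign. By Cauchy–Schwarz, its squared derivative is at most $(\dot w_j^\pm)^2+\epsilon\dot w^2$. The output changes by $\pm\epsilon w^2x_j$. Hence
$$
0\le\epsilon\big[\langle\dot w^2\rangle\mp\langle(x_j\cdot r)w^2\rangle\big]+O(\epsilon^2).
$$
The two signs together give (C1). ∎

## Appendix C. Deriving convergence to the oracle estimator

The **restricted problem** uses only the units in $S$. By Theorem 1 and $\mu>0$, its optimal trajectories share the same $\beta(t)$. Write
$$
\Delta=\beta^o_S-\beta_S,\qquad r=r^o+X_S\Delta,\qquad g=X_S^Tr=H\Delta .
$$
Condition (C1) gives $\|g_i\|_\gamma\le1$ for $i\in S$. Subtracting a constant from the loss does not change optimal trajectories. We therefore apply Lemma A.1 to the excess loss $L=\frac12\Delta^TH\Delta$.

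### C.1 Strong coefficients

**Lemma C.1.** *Suppose $\tau\le q_0\,\mu\min_{i\in S}|\beta_i^o|$ with $q_0<1$. There is $c>0$, depending only on $q_0$ and $\gamma$, such that restricted optimal trajectories satisfy*
$$
\int_T^\infty L\,dt\le c^{-1}e^{-cT}L(\theta(0))\qquad\text{for all }T\ge0.
$$
*Moreover, $\beta(t)\to\beta^o$ exponentially fast.*

*Proof.* Put $q=(1+q_0)/2$ and $\epsilon=1-q$. By (9), there is a bump $0\le w\le1$ with $\langle\dot w^2\rangle\le(q/q_0)\tau\langle w^2\rangle$. We use it to bound $V$ at an arbitrary state.

Let $\omega_i$ be the current value of $w_i^+$ if $\beta_i^o>0$, and of $w_i^-$ otherwise. Put $d_i=\operatorname{sgn}(\beta_i^o)\Delta_i$. Since $\operatorname{sgn}(\beta_i^o)\beta_i\le\omega_i^2$, we have $\omega_i^2+d_i\ge|\beta_i^o|$. Move this coordinate so that its square at time $t$ is
$$
\omega_i^2+\epsilon w^2d_i=(1-\epsilon w^2)\,\omega_i^2+\epsilon w^2(\omega_i^2+d_i)\ \ge\ \epsilon w^2|\beta_i^o|,
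$$
and hold the unit's other coordinate fixed.

The squared speed of the moving coordinate is at most $\epsilon\dot w^2\Delta_i^2/|\beta_i^o|$. Since $|\Delta|^2\le2L/\mu$, the total energy is at most $2\epsilon qL\langle w^2\rangle$. The excess loss at time $t$ is
$$
(1-\epsilon w^2)^2L\le\big(1-(2\epsilon-\epsilon^2)w^2\big)L.
$$
Adding the two costs gives, at every state,
$$
\gamma V\le(1-c_1)L,\qquad c_1=\gamma\epsilon^2\langle w^2\rangle .
$$

By (11), $K\ge c_1L\ge c_1\gamma V$. So $V$ decays at least at rate $c=2c_1\gamma$, and $\int_T^\infty L\,dt\le V(\theta(T))/(2c_1)$. This proves the bound. Since $K\le L$, the length of $\theta$ on $[T,T+1]$ decays exponentially. Thus $\theta$ converges exponentially fast, and its limit has $L=0$. ∎

### C.2 Arbitrary coefficients

**Lemma C.2.** *In the restricted problem, $\beta(t)$ converges to a least-squares fit on a subset of $S$, and (4) holds.*

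*Proof.* We first show that $\theta$ is bounded. By (12), the product $P_i=w_i^+w_i^-$ satisfies
$$
\ddot P_i-\gamma\dot P_i=2\dot w_i^+\dot w_i^-,
$$
and the right side is at most $K$ in absolute value. Since $\int K\,dt<\infty$, we have $|\theta(t)|^2=O(t)$, which excludes the homogeneous solution $e^{\gamma t}$. Hence
$$
|\dot P_i(t)|\le\int_t^\infty e^{-\gamma(t'-t)}K(t')\,dt'.
$$
The right side is integrable, so $P_i$ is bounded.

By Lemma A.1, each unit time interval contains a time at which $|\beta|$ is below a fixed constant. The identity
$$
\big((w_i^+)^2+(w_i^-)^2\big)^2=\beta_i^2+4P_i^2
$$
bounds $\theta$ at those times. The oscillation of $\theta$ on $[T,T+1]$ tends to zero, so $\theta$ is bounded.

Now integrate (12) against a fixed smooth test function translated to $[T,T+1]$. After one integration by parts, the left side tends to zero, because $\int_T^{T+1}K\,dt\to0$. Hence $g_iw_i^\pm\to0$, and so $g_i\beta_i\to0$. Each limit point of $\beta(t)$ is therefore the least-squares fit on its own support. There are finitely many such fits and the set of limit points is connected, so $\beta(t)$ converges.

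At the limit, $|g_i|\le\tau$ by (10). With $D=\{i\in S:\beta_i^\infty=0\}$,
$$
\mu|\Delta|^2\le g\cdot\Delta\le\tau\sum_{i\in D}|\beta_i^o|,\qquad|\Delta|^2\ge\sum_{i\in D}|\beta_i^o|^2 .
$$
Therefore
$$
\tfrac\mu2|\Delta|^2\le\sum_{i\in D}\Big(\tau|\beta_i^o|-\tfrac\mu2|\beta_i^o|^2\Big).
$$
Each term is at most $\tau^2/(2\mu)$, and it is nonpositive when $|\beta_i^o|\ge2\tau/\mu$. This gives (4). ∎

### C.3 Returning to the full network

**Lemma C.3.** *Let $r$ be the restricted residual. If $\|x_l\cdot r\|_\gamma<1$ for all $l\notin S$, every optimal trajectory of the full problem keeps those units idle and has the restricted $\beta(t)$. If $\|x_l\cdot r\|_\gamma>1$ for some $l\notin S$, every optimal trajectory has $\beta_{l'}\not\equiv0$ for some $l'\notin S$.*

*Proof.* For the first claim, extend a restricted optimum by idle units and apply Theorem 1(a). For the second, suppose an optimal trajectory has $\beta_{l'}\equiv0$ for all $l'\notin S$. By (C2) those units are idle. The trajectory is then a restricted optimum, so its residual is $r$. This contradicts (C1). ∎

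*Proof of Theorem 3.* With $c_l=H^{-1}X_S^Tx_l$, the restricted residual satisfies
$$
x_l\cdot r(t)=c_l\cdot g(t)+x_l\cdot r^o .
$$
By the triangle inequality and (3),
$$
\|x_l\cdot r\|_\gamma\le\|c_l\|_1+|x_l\cdot r^o|/\tau<1.
$$
Now apply Lemmas C.3, C.2 and C.1. ∎

## Appendix D. Deriving the hard threshold

### D.1 One unit

Replacing $(w^+,w^-)$ by $(\min\{|w^+|,\sqrt m\},0)$ increases neither the energy nor the loss. So there is an optimal trajectory $u=v=w_m\in[0,\sqrt m]$, and (12) gives (2). By Theorem 1, $h_m$ is unique, and
$$
\|h_m\|_\gamma\le1,\qquad\langle h_mw_m^2\rangle=\langle\dot w_m^2\rangle. \tag{13}
$$
If $m\le\tau$, the zero path satisfies (C1) and (C2), so $h_m\equiv m$. If $m>\tau$, Lemma C.1 gives $h_m\to0$.

By (2), $e^{-\gamma t}\dot w_m$ is nonincreasing. If it were ever negative, $w_m$ would be unbounded. Hence $w_m$ is nondecreasing and $h_m$ is nonincreasing.

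### D.2 Proof of Corollary 2

(a) A unit has $\Phi(u,v)=uv^T$ with vector weights. For each $m_i>\tau$, give one unit the path $w_{m_i}(e_i,f_i)$, and leave the others idle. The residual is $r=\sum_ih_{m_i}e_if_i^T$, and (C2) follows from (13). For any path $(u,v)$, (13) also gives
$$
\langle u^Trv\rangle\le\tfrac12\sum_i\big\langle h_{m_i}\big[(u\cdot e_i)^2+(v\cdot f_i)^2\big]\big\rangle\le E(u,v).
$$
This is (C1), so Theorem 1(a) applies.

(b) Let $z_i$ be the inputs, so that $\Phi(u,v)_i=u\,(v\cdot z_i)_+$. Put $m_\pm=|y_\pm|$ and $e_\pm=y_\pm/m_\pm$, omitting a sign if $m_\pm=0$. Use two units, with
$$
u=\pm w_{m_\pm},\qquad v=w_{m_\pm}\sum_i(e_\pm)_iz_i .
$$
Then $r=h_{m_+}e_+-h_{m_-}e_-$, and (C2) holds by (13).

Let $\Pi_\pm$ project onto the spans of the inputs with positive and negative labels, and let $u_\pm$ be the positive and negative parts of $u$. For any path $(u,v)$,
$$
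r\cdot\Phi(u,v)\le\sum_\pm h_{m_\pm}u_\pm|\Pi_\pm v|\le\tfrac12\sum_\pm h_{m_\pm}\big(u_\pm^2+|\Pi_\pm v|^2\big).
$$
The two projections are mutually orthogonal, and $\dot u_+^2+\dot u_-^2=\dot u^2$ almost everywhere. So (13) gives (C1), and Theorem 1(a) applies. ∎

## Appendix E. Deriving the sample-size threshold

### E.1 Comparison with an orthogonal design

**Lemma E.1.** *Fix $\tau$, and consider a sequence of restricted problems and vectors $\beta^*\in\mathbb R^s$ with nonzero entries such that*
$$
\|H-I\|\to0,\qquad|\beta^*|^2=O(s),\qquad|\beta^o-\beta^*|^2=o(s).
$$
*Put $\Delta_i^*=\operatorname{sgn}(\beta_i^*)\,h_{|\beta_i^*|}$. Then $\int_0^T|\Delta-\Delta^*|^2dt=o(s)$ for each fixed $T$. If all $|\beta_i^*|$ and $|\beta_i^o|$ exceed $\tau+\delta$ for a fixed $\delta>0$, this also holds with $T=\infty$.*

*Proof.* Let $J$ be the objective with the excess loss $L$, and let $J^*$ be the objective with loss $L^*=\frac12|\beta-\beta^*|^2$. The second problem splits into one-unit problems. So it has an optimum $\theta^*$ with residual $\Delta^*$ and cost $O(s)$.

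The assumptions give $|L-L^*|\le\epsilon(s+L^*)$ for all $\beta$, with $\epsilon\to0$. If $\theta$ minimizes $J$, then
$$
(1-\epsilon)J^*(\theta)-\epsilon s/\gamma\le J(\theta)\le J(\theta^*)\le(1+\epsilon)J^*(\theta^*)+\epsilon s/\gamma .
$$
Hence $J^*(\theta)-J^*(\theta^*)=o(s)$. Applying (1) to $J^*$, and using $|\beta^o-\beta^*|^2=o(s)$, gives $\langle|\Delta-\Delta^*|^2\rangle=o(s)$. This proves the first claim.

Under the extra assumption, Lemma C.1 gives
$$
\int_T^\infty(|\Delta|^2+|\Delta^*|^2)\,dt\le Cse^{-cT}
$$
eventually, with $C$ and $c$ fixed along the sequence. Letting $T\to\infty$ proves the second claim. ∎

Taking $s=1$ shows that $m\mapsto h_m$ is continuous from $(0,\infty)$ into $L^2_{\rm loc}$, and from $(\tau,\infty)$ into $L^2$.

### E.2 Proof of Theorem 4: the threshold

Standard Gaussian estimates give, with errors that vanish in probability,
$$
\begin{gathered}
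\|H-I\|=o(1),\qquad|r^o|^2=s(\rho+o(1)),\\
|\beta^o-\beta^*|^2=o(s),\qquad\|\beta^o-\beta^*\|_\infty\le\sqrt{\kappa\rho/\alpha}+o(1).
\end{gathered} \tag{14}
$$
These use $s/n\to0$, the law $|r^o|^2\sim\sigma^2\chi^2_{n-s}/n$, and the conditional law $\beta_S^o-\beta_S^*\sim\mathcal N(0,\sigma^2H^{-1}/n)$ given $X_S$.

Condition on $(X_S,\xi)$ in an event of probability tending to one on which (14) holds with deterministic errors. On this event $\beta^o$ has the signs of $\beta^*$, and its entries on $S$ exceed $\tau$ in magnitude by a fixed margin. So Lemmas C.1 and E.1 apply. The restricted residual $r$ is now fixed, and the columns $x_l$, $l\notin S$, are still independent Gaussian vectors. By Lemma C.3, we need to compare
$$
N_l=\|x_l\cdot r\|_\gamma=\sup_{w\in\mathcal W}\big|x_l\cdot\langle w^2r\rangle\big|
$$
with $1$. This is the supremum of a Gaussian process.

**The mean is small.** By (8), Jensen's inequality and Lemma C.1,
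$$
\mathbb E N_l\le\frac{|r^o|}{\tau\sqrt n}+C_\tau\Big(\frac1n\int_0^\infty|X_S\Delta|^2dt\Big)^{1/2}=O\big(\sqrt{s/n}\big)=o(1).
$$

**The largest variance is set by $\alpha_c$.** Since $X_S^Tr^o=0$, the largest variance of the process is
$$
\Lambda=\frac1n\sup_{w\in\mathcal W}\Big\{\big|X_S\langle w^2\Delta\rangle\big|^2+\langle w^2\rangle^2|r^o|^2\Big\}.
$$
By (8), (13), (14) and Lemma E.1, uniformly in $w$,
$$
\big|X_S\langle w^2\Delta\rangle\big|^2=\sum_{i\in S}\langle h_{|\beta_i^*|}w^2\rangle^2+o(s).
$$
The functions $m\mapsto\langle h_mw^2\rangle^2$, for $w\in\mathcal W$, are bounded by $1$. They are equicontinuous on $[a,b]$, by (8) and the $L^2$ continuity of $h_m$. Their empirical averages therefore converge to their $\nu$-integrals uniformly in $w$. Hence
$$
\Lambda=\frac sn\big(\alpha_c+o(1)\big)=\frac{\alpha_c+o(1)}{2\alpha\log p}.
$$
Here $\alpha_c>0$, since $h_m\ge0$ and $h_m(0)=m$.

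**The tail bounds match.** Gaussian concentration gives
$$
\mathbb P(N_l\ge1)\le\exp\big(-(1-\mathbb EN_l)^2/(2\Lambda)\big)=p^{-\alpha/\alpha_c+o(1)} .
$$
A single $w$ whose variance is $(1-o(1))\Lambda$ gives $\mathbb P(N_l>1)\ge p^{-\alpha/\alpha_c-o(1)}$.

There are $p-s\sim p$ independent columns. If $\alpha>\alpha_c$, then all $N_l<1$ with probability tending to one, and Lemmas C.3 and C.1 give (a). If $\alpha<\alpha_c$, then some $N_l>1$ with probability tending to one, and Lemma C.3 gives the first claim of (b).

### E.3 Proof of Theorem 4: the limit below the threshold

Let $\sigma>0$. Almost surely, $x_l\cdot r^o\ne0$ for all $l\notin S$. Suppose an optimal trajectory of the full problem has $\beta(t)\to\beta^o$, and take $l$ with $x_l\cdot r^o>0$. We claim that $w_l^+\equiv0$.

Replacing $w_l^+$ by $w=|w_l^+|$ preserves optimality, so $w$ is a smooth solution of (12). A zero at a positive time would be a double zero, and would force $w\equiv0$. Suppose instead that $w>0$ on $(0,\infty)$.

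For large $t$ we have $x_l\cdot r(t)\ge c>0$. Also $\dot w\in L^2$, by Lemma A.1. Integrating (12) then gives
$$
\dot w(t)\ge c\int_t^\infty e^{-\gamma(t'-t)}w(t')\,dt'.
$$
So $w$ is eventually increasing, with $\dot w\ge cw/\gamma$. This contradicts $\dot w\in L^2$ and proves the claim. In the same way, $w_l^-\equiv0$ if $x_l\cdot r^o<0$.

Thus $\beta_l(t)\,x_l\cdot r^o\le0$ for all $l\notin S$ and all $t$. If some such $\beta_l$ is not identically zero, then $\langle r^o\cdot X\beta\rangle<0$. For the reflected labels $y'=y-2r^o$,
$$
\tfrac12|y'-X\beta|^2=\tfrac12|y-X\beta|^2+2\,r^o\cdot X\beta .
$$
So the optimal cost for $y'$ is strictly smaller than that for $y$. Given $X$, the map $y\mapsto y'$ is a measure-preserving involution. This strict inequality therefore has probability at most $\frac12$. Together with the first claim of (b), this completes the proof. ∎

## Appendix F. Comparing the thresholds

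### F.1 Proof of Proposition 5

By (13), $\chi\le1$. If $\nu$ is a point mass at $m$, normalizing $w_m$ gives equality.

**Upper bound by the octave mass.** Since $h_m$ is nonincreasing, (9) and (13) give $h_m(T)\le\tau+\pi^2/T^2$. Let $m\ge4\tau$ and $t_0=2\pi/\sqrt m$. For $t\ge t_0$ we then have $w_m^2\ge m/2$. So $z=\sqrt m-w_m$ satisfies
$$
\ddot z-\gamma\dot z=(\sqrt m+w_m)\,w_m\,z\ge mz .
$$
Since $\gamma\le\sqrt m$, the function $\bar z=\sqrt m\,e^{-\sqrt m(t-t_0)/2}$ satisfies the reverse inequality. We have $z\le\bar z$ at $t_0$, and both functions tend to zero. The maximum principle gives $z\le\bar z$ on $[t_0,\infty)$. Using $h_m\le2\sqrt m\,z$ there, and $h_m\le m$ before $t_0$, we get
$$
h_m(t)\le2e^\pi m\,e^{-\sqrt m\,t/2}\qquad(t\ge0,\ m\ge4\tau).
$$
Let $I_j=[2^j\tau,2^{j+1}\tau]$. The last bound gives $\sum_{j\ge2}\sup_{m\in I_j}h_m(t)\le C/t^2$. By (13) and Hardy's inequality in (8),
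$$
\int\langle h_mw^2\rangle^2d\nu\le\Omega(\nu)\sum_{j\ge0}\sup_{m\in I_j}\langle h_mw^2\rangle\le(2+4C)\,\Omega(\nu).
$$

**Lower bound by the octave mass.** By (11), $\dot w_m^2\le m^2/2$, so $h_m\ge m/2$ on $[0,m^{-1/2}]$. Suppose $\nu([x,2x])>0$, which implies $\tau<2x$. Let $w\in\mathcal W$ be the bump on $[0,(2x)^{-1/2}]$. For $m\in[x,2x]$,
$$
\langle h_mw^2\rangle\ge\frac{x/2}{\tau+2\pi^2x}\ge\frac1{4+4\pi^2}.
$$
Squaring and integrating gives $\chi\ge c\,\Omega(\nu)$.

**Strict inequality.** Suppose $\nu$ is not a point mass, but $\chi(\tau_j)\to1$ for some $\tau_j\uparrow a$. Multiplying $\tau$ and $m$ by $c$ replaces $h_m(t)$ by $c\,h_m(\sqrt c\,t)$, and leaves $\chi$ unchanged. So we may fix $\tau=a$ and multiply the magnitudes by $c_j=a/\tau_j\to1$.

There are then $w^{(j)}\in\mathcal W$ with
$$
\int\big\langle h_{c_jm}(w^{(j)})^2\big\rangle^2d\nu\to1.
$$
The integrand is at most $1$. Along a subsequence it tends to $1$ for $\nu$-almost every $m$, and hence for two values $m>m'\ge a$.

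Let $\phi_j=e^{-\gamma t/2}w^{(j)}$. Passing to a further subsequence, $\phi_j\to\phi$ weakly in $H_0^1$ and locally uniformly. Then $\phi_j^2\to\phi^2$ weakly in $L^2$. Since $m>\tau$, we have $h_{c_jm}\to h_m$ in $L^2$, and so $\int h_m\phi^2=1$.

By (13), $\int(\dot\phi^2+\tau\phi^2)\ge1$. Thus $\phi_j\to\phi$ strongly, and this integral equals $1$. The functions $h_{c_jm'}$ are uniformly bounded and converge to $h_{m'}$ in $L^2_{\rm loc}$, so $\int h_{m'}\phi^2=1$ as well.

Hence $\phi$ attains the norm bound in (13) for both $m$ and $m'$. The two Euler–Lagrange equations read
$$
-\ddot\phi+\tau\phi=h_m\phi=h_{m'}\phi .
$$
A nonzero solution has isolated zeros, so $h_m=h_{m'}$ by continuity. At $t=0$ this says $m=m'$, a contradiction. ∎

### F.2 Proof of Proposition 6

We work on the event (14). Let $\varsigma=\operatorname{sgn}\beta_S^*$ and $d=X_SH^{-1}\varsigma$. Suppose that the lasso has the correct sign pattern at $\lambda=1/T$, or that the flow (7) reaches it at time $T$ without leaving $S$.

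The optimality conditions on $S$ give $Tr=Tr^o+d$ in the first case, and $\int_0^Tr\,dt=Tr^o+d$ in the second. In both cases, the conditions outside $S$ require
$$
|x_l\cdot(Tr^o+d)|\le1\qquad\text{for all }l\notin S. \tag{15}
$$

**A lower bound on $T$.** Fix $\delta>0$ and let $A=\{i\in S:|\beta_i^*|<a+\delta\}$. Since $a$ is in the support of $\nu$, $|A|/s$ is eventually bounded away from zero. The average of $|\beta_i^o|$ over $A$ is at most $a+\delta+o(1)$.

For the lasso, the correct signs give
$$
T|\beta_i^o|\ge T\varsigma_i\Delta_i=\varsigma_i(H^{-1}\varsigma)_i .
$$
The right side averages to $1+o(1)$ over $A$.

For the flow, $\varsigma_i\int_0^t(H\Delta)_i$ runs from $0$ to $1$. After its last zero, (7) gives $\varsigma_i\beta_i\ge0$, and so $\varsigma_i\Delta_i\le|\beta_i^o|$. Hence
$$
1\le T|\beta_i^o|+\int_0^T\big|((H-I)\Delta)_i\big|\,dt.
$$
The loss is nonincreasing, so $|\Delta|^2=O(s)$ throughout. The last integrand therefore averages to $o(1)$ over $A$, uniformly in $t$.

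In both cases $T\ge1/(a+\delta)-o(1)$, with an error that does not depend on $T$.

**A feature that violates (15).** Choose $0<T_0<1/a$ with $\alpha<1+\rho T_0^2$. Taking $\delta$ small, any successful $T$ is eventually at least $T_0$. By (14),
$$
|T_0r^o+d|^2=s\big(1+\rho T_0^2+o(1)\big).
$$
So the event $x_l\cdot(T_0r^o+d)>1$ has conditional probability $p^{-\alpha/(1+\rho T_0^2)+o(1)}$. Since $d\perp r^o$, reflecting the component of $x_l$ along $r^o$ shows that $x_l\cdot r^o\ge0$ on at least half of this event.

By independence, with probability tending to one some $l\notin S$ satisfies both inequalities. This feature violates (15) for every $T\ge T_0$. ∎
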